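# Stratifying Queries with Guarded Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

GN-Datalog restricts negation in two ways: it must be guarded, and it must be stratified. We ask when the second restriction can be met by rewriting a query. Consider a constant-free Datalog program whose negation is guarded but may occur inside recursion, and the query that returns the true facts of one of its relations under the well-founded semantics. We show that it is decidable, and 2ExpTime-complete, whether this query is equivalent on finite instances to a GN-Datalog query. If it is, such a query can be computed. The same holds on unrestricted instances, although the two problems can have different answers. On unrestricted instances, a query of this kind is in GN-Datalog as soon as it is definable in stratified Datalog with arbitrary negation, or even in infinitary logic. The finite case uses the fact, also proved here, that containment of recursive GN-Datalog queries is finitely controllable.

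## 1. Introduction

Recursive query languages commonly require negation to be *stratified*: no relation may depend on itself through a negation. Programs that break this rule still have a standard meaning, the well-founded semantics [22], but they can define queries that no stratified program defines [14, 21]. Whether a program is stratified is a matter of syntax. Whether its query *could have been* written with stratified negation is a semantic question.

We study this question for the guarded negation of Bárány, ten Cate and Otto [3], whose language GN-Datalog consists of the stratified programs with guarded negation. For example, the following rules process a sequence of orders.

$$
\begin{array}{ll}
\mathit{Start}(x)\leftarrow \mathit{First}(x) & \mathit{Start}(y)\leftarrow \mathit{Next}(x,y),\mathit{Done}(x)\\
\mathit{Done}(x)\leftarrow \mathit{Order}(x),\mathit{Start}(x),\neg \mathit{Waits}(x) & \mathit{Waits}(x)\leftarrow \mathit{Needs}(x,z),\neg \mathit{Got}(z)\\
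\mathit{Got}(z)\leftarrow \mathit{Needs}(x,z),\mathit{Start}(x),\mathit{InStock}(z)
\end{array}
$$

The evaluation passes through negation an unbounded number of times. Yet *Done* is definable in GN-Datalog, because a started order is done exactly when all its parts are in stock. By contrast, we will see that *Safe* in the program

$$
\mathit{Safe}(x)\leftarrow V(x),\neg \mathit{Risky}(x)\qquad\quad \mathit{Risky}(x)\leftarrow E(x,y),\neg \mathit{Safe}(y)\tag{1}
$$

is not definable in GN-Datalog, even on finite instances. We show that the two situations can be told apart effectively, within the complexity of GN-Datalog containment.

Earlier definability results for guarded recursion concern removing recursion altogether [3, 7] or passing from one guarded fixed-point logic to another [6]. The work closest to ours is on infinite trees. It is decidable whether a Büchi tree language is weakly definable [9], and this holds exactly when the language is Borel [20]. Niwiński, Parys and Skrzypczak [17] prove a related dichotomy for ordinal ranks. From [17, 20] we take the idea of deciding such a dichotomy by an $\omega$-regular game, and our theorem for unrestricted instances is a database counterpart of their results. Those results do not address finite instances, where the problem is a different one.

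**Outline and Main Results.** Section 2 fixes the definitions. In Section 3 we show that containment is finitely controllable for all of GN-Datalog, which was proved in [3] for non-recursive queries.

In Section 4 we associate with each query $q$ a sequence $q_0,q_1,\ldots$ of GN-Datalog queries contained in it. In Section 5 we introduce two games, one for finite and one for unrestricted instances, that determine whether this sequence reaches $q$.

Section 6 contains the main results. In either setting, $q$ is definable in GN-Datalog if and only if it is equivalent to $q_k$ for a computable, doubly exponential $k$, and deciding this is 2ExpTime-complete. On unrestricted instances, definability is also equivalent to definability in $L_{\infty\omega}$.

Section 7 discusses the scope of the results. The longer proofs are in the appendix.

## 2. Preliminaries

An *instance* is a set of facts over a finite schema of EDB relations of positive arity. Instances may be infinite unless we say otherwise. A *cell* is the set of elements of a fact, and we identify it with the sub-instance induced on it. A tuple is *guarded* if its elements lie in one cell.

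**Programs.** A *program* is a finite set of constant-free rules. The head of a rule is an IDB atom. Its body is a nonempty set of EDB atoms, IDB atoms and negated IDB atoms, and contains all variables of the head. Negated EDB atoms are expressed through IDB copies. A rule is *negation guarded* if the head and each negated atom have their variables in some EDB atom of the body.

It is convenient to build guardedness into the semantics. An *IDB fact* of an instance $I$ is an expression $X(\mathbf a)$ with $\mathbf a$ guarded in $I$. A *rule instance* in $I$ is a substitution that turns the EDB atoms of a rule into facts of $I$ and all its IDB atoms into IDB facts of $I$.

For negation-guarded rules this convention changes nothing, and the same holds if IDB atoms of lower strata serve as guards, as in [3]. Any other rule amounts to finitely many negation-guarded rules, obtained by identifying variables and adding EDB atoms. So the stratified programs, read in this way, are those of GN-Datalog. A *GN-Datalog query* is a stratified program together with a union of conjunctive queries over its relations.

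**Well-Founded Semantics.** A *literal* is an IDB fact $f$ or its negation $\neg f$. A *labeling* $\ell$ of $I$ is any set of literals, consistent or not, and $\ell|c$ is its restriction to a cell $c$. A labeling is *closed* if it contains the head of every rule instance whose IDB premises, positive and negated, all belong to it.

A *derivation* of $f$ is a finite tree of rule instances whose root has head $f$, and in which every positive IDB premise is the head of a child. A derivation or rule instance *avoids* $\ell$ if it has no premise $\neg g$ with $g\in\ell$. Put

$$
\begin{aligned}
F(\ell)={}&\{f\mid f\text{ is the head of a rule instance with all IDB premises in }\ell\}\\
&\cup\{\neg f\mid f\text{ has no derivation avoiding }\ell\}.
\end{aligned}
$$

This operator is monotone. Its iterates are $W^\alpha=\bigcup_{\beta<\alpha}F(W^\beta)$, and its least fixed point $W^\infty$ is the *well-founded model* [21, 22]. The *stage* of a literal in $W^\infty$ is the least $\alpha$ such that it belongs to $F(W^\alpha)$.

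For a stratified program, $W^\infty$ is the usual model and contains exactly one of $f,\neg f$ for each $f$. Its positive part is the unique *stable* set, that is, the unique set $M$ consisting of the facts that have a derivation avoiding $M$ [12].

A *WF-query* is a pair $q=(\Pi,Q)$ of a program and one of its IDB relations, with answers $q(I)=\{\mathbf a\mid Q(\mathbf a)\in W^\infty\}$. The relations defined by the GNFO-programs of [3, Section 8] are WF-queries, by the usual device of naming negated subformulas [21].

**Known Results.** We use two facts about guarded negation.

**Theorem 2.1.**
1. *Every satisfiable sentence of guarded-negation first-order logic (GNFO) has a finite model* [4].
2. *Satisfiability of non-recursive GN-Datalog queries is 2ExpTime-hard, and is the same on finite and on unrestricted instances* [3, Section 6].

**Tree Sums and Local Programs.** A *tree sum* is a union of instances, its *pieces*, indexed by the nodes of a tree. The nodes containing a given element must form a connected set. Adjacent pieces must intersect in a common cell, on which they have the same facts. Labelings of the pieces are *compatible* if they agree on these cells. Each piece is then an induced sub-instance of the sum, and its labeling is the restriction of the union of the labelings.

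A program is *local* if, in every tree sum, the union of compatible closed labelings is closed. The familiar technique of naming all subqueries of rule bodies gives the following.

**Lemma 2.2.** *Every program can be turned, in exponential time, into a local program with rules of polynomial size. The transformation preserves stratification. On the original relations it preserves $W^\alpha$ for every limit ordinal $\alpha$, and hence $W^\infty$.*

## 3. Finite Controllability

**Lemma 3.1.** *Fix a local stratified program. If its well-founded models on the pieces of a tree sum are compatible, then their union is its well-founded model on the sum.*

*Proof.* The union $M$ is closed and contains exactly one of $f,\neg f$ for each $f$. Every fact in $M$ has a derivation avoiding $M$ within its own piece. Conversely, a derivation avoiding $M$ has all its negated premises in $M$, so it derives a fact of $M$ by closedness. Thus the positive part of $M$ is stable. ∎

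The next proof selects witnesses of least height, in the spirit of filtration arguments for modal fixed-point logics [19].

**Theorem 3.2.** *If one GN-Datalog query is contained in another on all finite instances, then it is so on all instances.*

*Proof.* Use a fresh EDB relation to guard a candidate answer tuple. Failure of containment is then expressed by a nullary IDB $Z$ of a stratified program, which we may take to be local. Let $Z$ be true in $I$. We find a finite instance in which it is true.

The *height* of a true fact is the least height of a derivation of it that avoids the well-founded model. For a true fact $f$ on a cell $c$, the *color* of $(c,f)$ is the isomorphism type of $(c,W^\infty|c,f)$. Only finitely many colors occur in $I$, say $n$. For each, choose a pair of that color whose fact has least height, and call this the height of the color.

Build a tree sum $J$ of copies of $I$. At every pair $(c,f)$ of every copy, attach a fresh copy by identifying $(c,f)$ with the chosen pair of its color. By Lemma 3.1, the model of $J$ is the union of the models of the copies.

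In the copy attached at $(c,f)$, the fact $f$ is the head of a rule instance with true premises, and its positive IDB premises have smaller height in that copy. Their colors therefore have smaller height than the color of $(c,f)$. By induction, every true fact of $J$ has height at most $n$.

Now write the rules in negation-guarded form, and take relation symbols for sets of facts $M,M_1,\ldots,M_n$, with $M_0=\emptyset$. The following conditions form a GNFO sentence:

- every rule instance that avoids $M$ and has its positive IDB premises in $M$ has its head in $M$;
- every fact of $M_j$ is the head of a rule instance that avoids $M$ and has its positive IDB premises in $M_{j-1}$;
- $Z\in M\subseteq M_n$.

An expansion of $J$ satisfies this sentence, so it has a finite model. There $M$ is stable, and so $Z$ is true. ∎

**Corollary 3.3.** *If a GN-Datalog query $p$ is contained in a WF-query $q$ on all finite instances, then it is so on all instances.*

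*Proof.* A tuple $\mathbf a$ is an answer to $q$ iff $Q(\mathbf a)$ lies in every $\ell$ with $F(\ell)\subseteq\ell$. Represent $\ell$ by fresh EDB relations, using only the original relations as guards. Then $F(\ell)\subseteq\ell$ is expressible in GN-Datalog. So $p\subseteq q$ says that the GN-Datalog query "$p(\mathbf x)$ and $F(\ell)\subseteq\ell$" is contained in "$Q(\mathbf x)\in\ell$". Apply Theorem 3.2. ∎

The corresponding statement for $q\subseteq p$ is false (Proposition 6.5).

## 4. Stratified Approximations

From now on, $q=(\Pi,Q)$ is a WF-query with $\Pi$ local.

### 4.1 Approximate Models

A labeling that omits $\neg f$ should be able to justify this by a derivation of $f$. We allow it to change while doing so, provided that it stays the same on a prescribed cell containing $f$.

**Definition 4.1.** Let $\alpha$ be an ordinal. An *$\alpha$-model* of $I$ is a closed labeling $\ell$ with the following property. For every $\beta<\alpha$, every cell $c$ and every IDB fact $f$ on $c$ with $\neg f\notin\ell$, there is a $\beta$-model $\ell'$ such that $\ell'|c=\ell|c$ and $f$ has a derivation avoiding $\ell'$.

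An $\alpha$-model is a $\beta$-model for all $\beta<\alpha$.

**Lemma 4.2.**
1. *Every $\alpha$-model contains $W^\alpha$.*
2. *If $k$ is finite and $\beta$ is a positive multiple of $\omega^{k+1}$, then $W^\beta$ is a $k$-model.*

*Proof.* (1) Let $\ell$ be an $\alpha$-model and $\beta<\alpha$. By induction $W^\beta\subseteq\ell$, so by closedness $\ell$ contains the positive literals of $F(W^\beta)$. If $\neg f\notin\ell$, then $f$ has a derivation avoiding some $\beta$-model, and hence avoiding $W^\beta$. So $\neg f\notin F(W^\beta)$.

(2) Since $\beta$ is a limit, $W^\beta$ is closed. Let $k>0$, and let $f$ on $c$ satisfy $\neg f\notin W^\beta$. The multiples of $\omega^k$ are cofinal in $\beta$, and $c$ carries finitely many literals. So $W^\gamma|c=W^\beta|c$ for some positive multiple $\gamma<\beta$ of $\omega^k$. By induction $W^\gamma$ is a $(k-1)$-model. As $\neg f\notin F(W^\gamma)$, some derivation of $f$ avoids it. ∎

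The next lemma says that a stratified query cannot distinguish $m$-models from pre-fixed points of $F$ once $m$ is large. It is modeled on Rabin's separation argument for Büchi tree automata [18], as are the approximations below.

**Lemma 4.3.** *Let $p$ be a GN-Datalog query contained in $q$ on all instances. There is a finite $m$ such that, whenever $\mathbf a\in p(I)$, every $m$-model of $I$ contains $Q(\mathbf a)$.*

*Proof.* Make the program of $p$ local, and write $M_I$ for its model on $I$. Let $C_m$ be the set of isomorphism types of triples $(c,M_I|c,\ell|c)$, where $I$ is any instance, $c$ is a cell of $I$, and $\ell$ is an $m$-model of $I$. These finite sets decrease with $m$. Choose $m$ with $C_m=C_{m+1}$.

Let $\mathbf a\in p(I)$, and let $\ell$ be an $m$-model of $I$. Starting from $(I,\ell)$, we build a tree sum $J$ of instances labeled by $m$-models. Consider a cell $c$ of a piece, and a fact $f$ on $c$ whose negation is not in the labeling. The type of $c$ also occurs in some $(m+1)$-model. By Definition 4.1, it therefore occurs in an $m$-model that is avoided by a derivation of the fact corresponding to $f$. Attach a fresh copy of this labeled instance at $c$. Do this for all such $c$ and $f$ in all pieces.

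The union $\ell^*$ of the labelings is closed, by locality. Every $f$ with $\neg f\notin\ell^*$ has a derivation avoiding $\ell^*$. So $F(\ell^*)\subseteq\ell^*$, and $\ell^*$ contains the well-founded model of $\Pi$ on $J$. By Lemma 3.1, $\mathbf a\in p(J)\subseteq q(J)$. Hence $Q(\mathbf a)$ lies in $\ell^*$, and so in $\ell$. ∎

### 4.2 The Queries $q_k$

We now describe a version of $k$-models that GN-Datalog can compute. Let $w=(n+1)r$, where $n$ bounds the number of atoms in a rule body and $r$ bounds the EDB arities.

A *bag* over $I$ is an instance $K$ with at most $w$ elements, together with a homomorphism to $I$ that maps each cell of $K$ isomorphically onto a cell of $I$. It is a bag *at* $c$ if it has a distinguished cell that is mapped onto $c$. We transport facts and labelings along these isomorphisms without further mention. Every rule instance with its head on $c$ lies in a bag at $c$: take the sub-instance induced on $c$ and one cell for each body atom.

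A *state* is a pair $(c,s)$ of a cell of $I$ and a labeling of that cell. For a set $G$ of states, a *$G$-labeling* of a bag $K$ is a closed labeling $\ell$ of $K$ with $(d,\ell|d)\in G$ for all cells $d$ of $K$.

Let $D(G)$ be the least set of triples that contains $(c,s,f)$ whenever some bag at $c$ has a $G$-labeling $\ell$ extending $s$ and a rule instance such that

- the rule instance has head $f$ and avoids $\ell$, and
- $(d,\ell|d,g)\in D(G)$ for each positive IDB premise $g$ and each cell $d$ of the bag containing $g$.

The *height* of a triple is the step of this induction at which it appears.

**Definition 4.4.** For finite $k$, let $G_k$ be the largest set $G$ of states such that, for every $(c,s)\in G$:

- **(E)** every bag at $c$ has a $G$-labeling extending $s$;
- **(S)** if $k>0$, then $(c,s,f)\in D(G_{k-1})$ for every IDB fact $f$ on $c$ with $\neg f\notin s$.

The query $q_k$ returns $\mathbf a$ if, for some cell $c$ containing $\mathbf a$, we have $Q(\mathbf a)\in s$ for all $(c,s)\in G_k$.

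**Lemma 4.5.**
1. *One can compute a GN-Datalog query equivalent to $q_k$.*
2. *If $\mathbf a\in q_k(I)$, then $Q(\mathbf a)\in W^{\omega^{k+1}}$. In particular, $q_k\subseteq q$.*
3. *$G_{k+1}\subseteq G_k$. If $(c,s),(c,s')\in G_k$, then $(c,s\cap s')\in G_k$.*
4. *If $(c,s,f)\in D(G_k)$ and $(c,s')\in G_k$, then $(c,s\cap s',f)\in D(G_k)$, with no greater height.*

## 5. The Stratification Game

There are two players. Builder describes an instance in which $Q(\mathbf a)$ is true but is omitted by an approximate model. Pathfinder inspects one branch of her description. Builder certifies truth by an order on literals, which stands for their stages.

A *ranking* of an instance $K$ is a set of *ranked* literals with a total preorder $\preceq$, subject to one condition. If $\neg f$ is ranked, then every rule instance in $K$ with head $f$ has either

- a positive IDB premise $g$ such that $\neg g$ is ranked and $\neg g\preceq\neg f$, or
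- a premise $\neg g$ such that $g$ is ranked and $g\prec\neg f$.

A *configuration* consists of an instance over a fixed set of $w$ element names, a ranking of it, and a stack of *levels*. Each level carries a closed labeling, which is contained in the labeling of the level above it.

**Moves.** Builder opens with a configuration whose instance is a single cell and whose stack has one level. Some fact $Q(\mathbf a)$ must be ranked but absent from the labeling of that level. Each round starts from a configuration on a cell $c$ and has three steps.

1. Unless a task is pending, Pathfinder sets one.
   - He may ask Builder to *prove* a ranked positive literal $f$.
   - Or he may choose a level whose labeling omits a literal $\neg f$ on $c$, and ask her to *support* $f$. A new level with the same labeling is then inserted directly below the chosen one, and the task belongs to the new level.
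2. Builder extends the instance, the ranking and all labelings to a configuration on an instance $K$ that has $c$ as a cell. Nothing changes on $c$. She names a rule instance in $K$ with head $f$.
   - For a proof task, its IDB premises must be ranked strictly below $f$.
   - For a support task, it must avoid the labeling of the level to which the task belongs.
3. Pathfinder chooses a cell of $K$, and the configuration is restricted to it.
   - After a support task he may *pursue* a positive IDB premise $g$ lying on this cell. The task of supporting $g$ is then pending and belongs to the same level. No level is deleted.
   - Otherwise no task is pending. Levels that now have equal labelings are *merged*: the topmost one survives and the others are deleted.

A player who cannot move loses.

**Winning Conditions.** A *descent* is a sequence of levels $\lambda_0,\lambda_1,\ldots$ with rounds $t_1\le t_2\le\cdots$, such that $\lambda_j$ is strictly below $\lambda_{j-1}$ at step 2 of round $t_j$.

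The configurations of a play alternate between cells and their extensions. A *thread* picks a ranked literal from each configuration in an interval of the play. Consecutive literals are compared in the extension that contains both. A thread is *falling* if it is weakly decreasing and *rising* if it is weakly increasing. It is *unbounded* if it has infinitely many strict steps.

We define two games with these moves. In both, Builder loses a play in which Pathfinder pursues in every round from some point on. She wins any other infinite play

- in $\mathcal G$, iff it has an infinite descent or has no unbounded falling thread;
- in $\mathcal G_{\rm fin}$, iff it has an infinite descent or has no unbounded thread that is falling or rising.

Excluding rising threads forces the stages to have a finite bound. This idea is related to the bounded signatures used for finite satisfiability in [2, 8], and to the chain conditions of [10].

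Let $N$ bound the number of EDB facts, literals and rule instances on $w$ elements. It is exponential in the size of the original program, even after Lemma 2.2 has been applied. A stack has at most $N+2$ levels.

**Lemma 5.1.** *Each of the two games reduces to a parity game with $2^{\mathrm{poly}(N)}$ vertices and $\mathrm{poly}(N)$ priorities. Its winner can be computed in time $2^{\mathrm{poly}(N)}$, and has a winning strategy that is positional on these vertices.*

*Proof.* There are $2^{\mathrm{poly}(N)}$ positions and moves. Endless pursuit, an infinite descent and each kind of unbounded thread are recognized by nondeterministic Büchi automata with $\mathrm{poly}(N)$ states, which guess a stack position or a literal where needed. Determinize these automata and take their product with the arena. The result is a Muller game with $\mathrm{poly}(N)$ colors, which a latest appearance record turns into the required parity game. Parity games are positionally determined, and those with $v$ vertices and $d$ priorities are solvable in time $v^{O(d)}$. See [13] for these constructions. ∎

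Let $v$ bound the number of vertices of both parity games, and fix

$$k=(N+2)^2\,v .$$

The following two lemmas are the core of the argument.

**Lemma 5.2.** *If Pathfinder wins $\mathcal G$, then $q=q_k$ on all instances. If he wins $\mathcal G_{\rm fin}$, then $q=q_k$ on all finite instances.*

**Lemma 5.3.** *If Builder wins $\mathcal G$, then for every ordinal $\alpha$ there are an instance $J$, an answer $\mathbf a\in q(J)$, and an $\alpha$-model of $J$ that omits $Q(\mathbf a)$. If she wins $\mathcal G_{\rm fin}$ and $\alpha$ is finite, these can be chosen so that $Q(\mathbf a)$ has finite stage.*

## 6. Definability in GN-Datalog

### 6.1 Finite Instances

**Theorem 6.1.** *For a WF-query $q$, the following are equivalent.*
1. *On finite instances, $q$ is equivalent to a GN-Datalog query.*
2. *Pathfinder wins $\mathcal G_{\rm fin}$.*
3. *On finite instances, $q$ is equivalent to $q_k$.*

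*Proof.* Lemma 5.2 gives (2) ⇒ (3), and Lemma 4.5 gives (3) ⇒ (1).

For (1) ⇒ (2), let $p$ define $q$ on finite instances. By Corollary 3.3, $p\subseteq q$ on all instances. Take $m$ from Lemma 4.3, and suppose that Builder wins $\mathcal G_{\rm fin}$. Lemma 5.3 gives an instance $J$, a fact $Q(\mathbf a)\in W^n$ with $n$ finite, and an $m$-model of $J$ that omits $Q(\mathbf a)$.

One application of $F$ is expressible by a stratified program, so "$Q(\mathbf x)\in W^n$" is a GN-Datalog query. It is contained in $p$ on finite instances, and hence on $J$ by Theorem 3.2. Thus $\mathbf a\in p(J)$, which contradicts the choice of $m$. ∎

### 6.2 Unrestricted Instances

The Barwise–Moschovakis theorem [5], and its guarded version in [3], equate first-order definability of a fixed point with a finite bound on its stages. The next theorem gives an analogous correspondence for stratified definability.

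**Theorem 6.2.** *For a WF-query $q$, the following are equivalent on unrestricted instances.*
1. *$q$ is equivalent to a GN-Datalog query.*
2. *$q$ is definable in stratified Datalog, with no guardedness requirement.*
3. *$q$ is definable in $L_{\infty\omega}$.*
4. *Some ordinal bounds the stages of all answers to $q$.*
5. *Some ordinal below $\omega^\omega$ bounds the stages of all answers to $q$.*
6. *Pathfinder wins $\mathcal G$.*
7. *$q$ is equivalent to $q_k$.*

*Proof.* Stratified Datalog is contained in $L_{\omega_1\omega}$, so (1) ⇒ (2) ⇒ (3). Lemmas 5.3 and 4.2(1) give (4) ⇒ (6), and Lemma 5.2 gives (6) ⇒ (7). By Lemma 4.5, (7) implies (1) and (5). Trivially (5) ⇒ (4).

For (3) ⇒ (4) we use López-Escobar's theorem [15]: if a relation $<$ is a well-order in every model of an $L_{\infty\omega}$ sentence, then its order types in these models are bounded by an ordinal.

Consider structures consisting of an instance $I$, a tuple $\mathbf a$, a linear order $(O,<)$ and labelings $L_o$ of $I$ for $o\in O$. By (3), one $L_{\infty\omega}$ sentence can say that

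- $\mathbf a\in q(I)$,
- $F(L_{o'})\subseteq L_o$ whenever $o'<o$, and
- no $L_o$ contains $Q(\mathbf a)$.

Suppose that a model has a sequence $o_0>o_1>\cdots$. Induction on $\beta$ gives $W^\beta\subseteq L_{o_n}$ for all $n$, which contradicts $\mathbf a\in q(I)$. So $<$ is always a well-order. An answer of stage $\alpha$ yields a model of order type $\alpha$, with $L_\beta=W^\beta$. Hence the stages are bounded. ∎

For the one-way modal fixed points studied in [1, 17], the corresponding threshold is $\omega^2$. Milanese and Venema [16] obtained all ordinals below $\omega^\omega$ as closure ordinals in the two-way $\mu$-calculus. A similar effect occurs here.

**Proposition 6.3.** *In Theorem 6.2(5), $\omega^\omega$ cannot be replaced by a smaller ordinal.*

### 6.3 Comparison and Complexity

The finite and unrestricted problems agree if one asks about all relations of a program at once.

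**Proposition 6.4.** *If GN-Datalog queries define all IDB relations of a program on finite instances, then they do so on all instances.*

*Proof.* Let $M$ be the set of facts that these queries define. By Corollary 3.3, $M\subseteq W^\infty$ on every instance. Let $\ell$ consist of $M$ and all $\neg f$ such that $f$ has no derivation avoiding $M$. On finite instances $\ell=W^\infty$, so $\ell$ is closed. Failure of closedness is a GN-Datalog query, so by Theorem 3.2, $\ell$ is closed on every instance. Thus $F(\ell)\subseteq\ell$, and $W^\infty\subseteq\ell$. ∎

For a single query they differ. In program (1), $\mathit{Safe}(x)$ is true iff every $E$-path from $x$ is finite and stays in $V$. If $V$ is an ordinal and $E$ is its order $>$, then $\mathit{Safe}(\beta)$ is true with stage at least $\beta$.

**Proposition 6.5.** *Some Boolean WF-query is false on all finite instances, but is not definable in GN-Datalog on unrestricted instances.*

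*Proof.* Extend (1) by

$$
\begin{array}{ll}
\mathit{Pred}(x)\leftarrow V(y),E(y,x) & \mathit{Bad}\leftarrow V(x),\neg\mathit{Pred}(x)\\
\mathit{Bad}\leftarrow V(x),\neg\mathit{Safe}(x) & Q\leftarrow V(x),\neg\mathit{Bad}.
\end{array}
$$

Then $Q$ is true iff $V$ is nonempty and each of its elements is safe and has an $E$-predecessor in $V$. In a finite instance this would give a cycle of safe elements, which is impossible. On a limit ordinal $\alpha$, the fact $Q$ is true with stage at least $\alpha$. Apply Theorem 6.2. ∎

**Theorem 6.6.** *Deciding whether a WF-query is equivalent to a GN-Datalog query is 2ExpTime-complete, both on finite and on unrestricted instances. If an equivalent GN-Datalog query exists, one can be computed.*

*Proof.* The upper bounds follow from Theorems 6.1 and 6.2 and Lemma 5.1. The rewriting is $q_k$.

For hardness, take a non-recursive GN-Datalog query that uses none of the relations of (1). Let a nullary IDB $\mathit{Sat}$ express that it has an answer. Add the rules (1), with $\mathit{Sat}$ as an extra premise of the first. If the given query is unsatisfiable, then $\mathit{Safe}$ is empty and hence definable.

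Otherwise the stages of $\mathit{Safe}$ are unbounded, so it is not definable on unrestricted instances. All other IDBs are definable. In particular, $\mathit{Risky}(x)$ is true iff a nonempty $E$-path leads from $x$ to some $y$ for which $\mathit{Sat}\land V(y)$ fails. By Proposition 6.4, $\mathit{Safe}$ is not definable on finite instances either. Now apply Theorem 2.1(2). ∎

## 7. Discussion

**Constraints.** Let $\Sigma$ be a finite set of constant-free frontier-guarded tgds. Since $\Sigma$ can be tested in GN-Datalog, a query $q$ is definable on the models of $\Sigma$ iff "$q$ and $\Sigma$" is definable. Theorem 6.6 therefore also decides definability under such constraints, which include inclusion dependencies.

**Unguarded Rewritings.** Conditions (1) and (2) of Theorem 6.2 are not equivalent on finite instances. There $\mathit{Safe}$ can be computed from the transitive closure of $E$, which is an unguarded relation. We have not determined whether definability in unguarded stratified Datalog is decidable on finite instances.

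**Other Limitations.** The answers to a WF-query are guarded tuples. This covers Boolean and unary queries, but we have not treated a final conjunctive query with unguarded answers. The rewriting $q_k$ need not have the least possible number of strata. Finally, our argument uses the fact that $q$ is a single least fixed point, so it does not apply as it stands to arbitrary formulas of guarded-negation fixed-point logic.

## Appendix A. Missing Proofs

### A.1 Proof of Lemma 2.2

Consider a rule $H(\mathbf x)\leftarrow B$. For each nonempty $\delta\subseteq B$ and each set $\mathbf z$ of variables of $\delta$, introduce an IDB $X_{\delta,\mathbf z}$ with all rules

$$X_{\delta,\mathbf z}(\mathbf z)\leftarrow\delta_0,\ X_{\delta_1,\mathbf z_1}(\mathbf z_1),\ \ldots,\ X_{\delta_m,\mathbf z_m}(\mathbf z_m).\tag{2}$$

Here $m\ge0$, and $\delta_0,\ldots,\delta_m$ partition $\delta$, with $\delta_0$ possibly empty. Each $\mathbf z_i$ is a set of variables of $\delta_i$ that includes all those occurring in $\mathbf z$ or in another part. Replace the original rule by $H(\mathbf x)\leftarrow X_{B,\mathbf x}(\mathbf x)$.

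This gives exponentially many rules of polynomial size. In a stratified program, the new relations join the stratum of $H$.

**Equivalence.** A tree of instances of (2) unfolds into a match of $\delta$, because the matches of the parts agree on shared variables. Conversely, the case $m=0$ simulates an original rule instance in two steps. So the original facts have derivations with the same negated premises in both programs. Let $W'^{\alpha}$ denote the iterates of the new program. Induction gives $W'^{\alpha}\subseteq W^\alpha\subseteq W'^{\,2\cdot\alpha}$ on the original relations, and $2\cdot\alpha=\alpha$ for limit $\alpha$.

**Locality.** A rule instance lies in finitely many pieces. By induction it suffices to treat two pieces $K,K'$ that share a cell $c$ and have compatible closed labelings. Take a rule instance whose IDB premises lie in the union of the labelings and whose head lies in $K$. An instance of $H(\mathbf x)\leftarrow X_{B,\mathbf x}(\mathbf x)$ lies wholly in $K$, so assume that the rule has the form (2).

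If all premises lie in $K$, we are done. Otherwise collect those that do not, all of which lie in $K'$. Let $\delta'\subseteq\delta$ be the set of original atoms that they represent. Let $\mathbf z'$ consist of those variables of the collected premises that are mapped into $c$.

A variable of $\delta_i$ that appears anywhere in (2) belongs to $\mathbf z_i$. Hence the collected premises form the body of a rule for $X_{\delta',\mathbf z'}$. By closedness in $K'$, the resulting fact on $c$ is in both labelings.

A variable that $\delta'$ shares with $\mathbf z$ or with $\delta\setminus\delta'$ is mapped into both pieces, and so belongs to $\mathbf z'$. Replacing the collected premises by $X_{\delta',\mathbf z'}(\mathbf z')$ therefore gives another instance of (2) with the same head. It lies in $K$, so closedness in $K$ yields the head. ∎

### A.2 Proof of Lemma 4.5

(1) For each possible cell $\sigma$ on $\{1,\ldots,j\}$, let $\mathit{Iso}_\sigma(\mathbf x)$ say that $i\mapsto x_i$ is an isomorphism onto a cell. This is a conjunction of atoms, negated atoms and inequalities, all guarded by one fact of $\sigma$. Inequalities are expressed by negating an IDB with head $\mathit{Eq}(x,x)$. A map from $K$ to $I$ is a bag iff the appropriate $\mathit{Iso}$ atom holds for each cell of $K$.

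Represent the complement of $G_k$ by one IDB for each pair $(\sigma,s)$, and $D(G_k)$ by one IDB for each triple $(\sigma,s,f)$. The complement of $G_k$ is the least set containing

- all states that violate (S), and
- all $(c,s)$ such that, in some bag at $c$, every closed labeling extending $s$ has a cell whose state is already in the set.

There are finitely many $K$ up to isomorphism, each with finitely many labelings. So this is a positive Datalog recursion over the $\mathit{Iso}$ relations and the complement of $D(G_{k-1})$. Likewise, $D(G_k)$ is a positive recursion over the $\mathit{Iso}$ relations and $G_k$. All heads and negated atoms lie on cells. Finally, $q_k$ is a finite positive combination of these relations.

(2) We show by induction on $k$ that the set of all states $(c,\ell|c)$ of $k$-models $\ell$ satisfies (E) and (S), and is therefore contained in $G_k$.

For (E), pull $\ell$ back to the bag. The result is closed, since rule instances map to rule instances.

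For (S), take a $(k-1)$-model $\ell'$ that agrees with $\ell$ on $c$ and is avoided by a derivation of $f$. Its pullbacks are $G_{k-1}$-labelings. Every rule instance lies in a bag at any given cell containing its head. Induction on the derivation thus gives $(d,\ell'|d,g)\in D(G_{k-1})$ for every fact $g$ that it derives and every cell $d$ containing $g$. This includes $(c,\ell|c,f)$.

The claim now follows from Lemma 4.2(2), applied to $\beta=\omega^{k+1}$.

(3), (4) The inclusions $G_{k+1}\subseteq G_k$ follow by induction, since $D$ is monotone. We prove the two statements on intersections together, by induction on $k$.

Let $G$ consist of all $(c,s\cap s')$ with $(c,s),(c,s')\in G_k$. It satisfies (E), because an intersection of closed labelings is closed. For (S), suppose $\neg f\notin s\cap s'$, say $\neg f\notin s$. Then $(c,s,f)\in D(G_{k-1})$ and $(c,s')\in G_{k-1}$, so (4) for $k-1$ applies. Hence $G\subseteq G_k$.

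For (4), use induction on the height of $(c,s,f)$. Take a bag, a labeling $\ell$ and a rule instance that witness this height. By (E), the bag has a $G_k$-labeling $\ell'$ extending $s'$. By (3), $\ell\cap\ell'$ is a $G_k$-labeling. The rule instance avoids it, and the induction hypothesis applies to the positive IDB premises. ∎

### A.3 Proof of Lemma 5.2

Fix a positional winning strategy for Pathfinder in the relevant parity game.

**Descents are short.** We claim that no finite play following this strategy has a descent with more than $k$ steps. A descent makes fewer than $N+2$ steps in any one round. One with more than $k$ steps therefore makes steps in more than $(N+2)v$ rounds. In two of these rounds, the play is at the same vertex at step 2, and the descent arrives at the same stack position.

Repeating the segment between them gives a play that follows the strategy and has an infinite descent. This play does not end in an endless pursuit, since the levels do not change during pursuit. So Builder wins it, a contradiction.

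**Playing from an instance.** Suppose that $\mathbf a\in q(I)\setminus q_k(I)$, with $I$ finite in the case of $\mathcal G_{\rm fin}$. We show how Builder defeats the strategy.

She keeps the current cell identified with a cell of $I$, and plays only bags over $I$. She ranks the literals whose images are in $W^\infty$, and orders them by stage. This is a ranking. Indeed, if $\neg f$ has stage $\beta$, then $f$ has no derivation avoiding $W^\beta$. Every rule instance with head $f$ therefore has a premise $\neg g$ with $g\in W^\beta$, or a positive IDB premise $g$ with no derivation avoiding $W^\beta$. In the first case $g$ has stage below $\beta$. In the second, $\neg g$ has stage at most $\beta$.

Let $e(\lambda,t)$ be the greatest number of steps of a descent that ends in level $\lambda$ and uses only rounds up to $t$. This number is at most $k$. It does not decrease with $t$, and it increases strictly down the stack. Builder maintains the following at the start of step 2 of each round $t$, where $s_\lambda$ is the labeling of level $\lambda$:

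- $(c,s_\lambda)\in G_{k-e(\lambda,t)}$ for every level $\lambda$;
- if the task is to support $f$ and belongs to $\lambda$, then $(c,s_\lambda,f)\in D(G_{k-e(\lambda,t)})$.

Since $\mathbf a\notin q_k(I)$, she can open with a state $(c,s)\in G_k$ such that $c$ contains $\mathbf a$ and $Q(\mathbf a)\notin s$.

Suppose that $\lambda'$ is inserted below $\lambda$ in round $t$. Then $e(\lambda,t-1)<e(\lambda',t)\le k$. So condition (S) for the state of $\lambda$, together with the inclusions of Lemma 4.5(3), gives the invariant for $\lambda'$.

At step 2, Builder chooses her bag as follows.

- For a proof task, she takes a rule instance that derives $f$ from literals of smaller stage, and a bag at $c$ containing it.
- For a support task belonging to $\lambda$, she takes a bag, a labeling $\ell_\lambda$ and a rule instance that witness the height of $(c,s_\lambda,f)$.

For each level $\mu$ that has no labeling of the bag yet, (E) supplies a $G_{k-e(\mu,t)}$-labeling $\ell_\mu$ extending $s_\mu$. On each level $\mu$ she then plays the intersection of $\ell_\mu$ with the labelings chosen for all higher levels.

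These intersections decrease down the stack and extend the old labelings. By Lemma 4.5(3), the first part of the invariant holds on every cell of the bag. By Lemma 4.5(4), the second part holds for every premise that Pathfinder can pursue, with smaller height.

The numbers $e$ do not change during pursuit, because the levels do not change. Hence every pursuit ends. Stages are ordinals, so there is no unbounded falling thread. If $I$ is finite there are only finitely many stages, so there is no unbounded rising thread either. Builder can always move, and so she wins the play, a contradiction.

Thus $q\subseteq q_k$ on the instances in question. The converse is Lemma 4.5(2). ∎

### A.4 Proof of Lemma 5.3

Fix a positional winning strategy for Builder in the relevant parity game. A strategy that wins $\mathcal G_{\rm fin}$ also wins $\mathcal G$.

We form a tree of plays that follow the strategy, in which each level also carries an ordinal, its *clock*. The nodes are configurations, alternately *cell nodes* and *extension nodes*.

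- The root is the opening configuration, with clock $\alpha$.
- A cell node without a pending task has Builder's answers to all proof tasks as children. For each support task, and each $\gamma$ below the clock of the chosen level, it also has a copy of her answer as a child. In this copy the new level has clock $\gamma$.
- A cell node with a pending task has her answer as its only child.
- An extension node has one child for each choice of Pathfinder at step 3.

Clocks are otherwise inherited, except that the survivor of a merge takes the largest clock among the merged levels. Taking the elements added by each extension to be fresh, we obtain a tree sum $J$. Every cell of $J$ is the cell of some node without a pending task.

**Step 1: no branch has an infinite descent.** Clocks need not decrease down the stack, so we use a finer measure. Given a level $\lambda$, list the clocks from $\lambda$ downwards. Let $R(\lambda)$ be the multiset of those entries that are at least as large as all earlier entries.

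An insertion does not change $R(\lambda)$: the new clock is either outside the list or directly after a larger one. A merge in which $\lambda$ survives replaces groups of consecutive entries by their maxima, and so can only remove elements from $R(\lambda)$. Passing from $\lambda$ to the next level down removes the first entry, and adds only entries smaller than it.

So $R$ decreases strictly in the multiset order at each step of a descent, and does not increase between steps. That order is well-founded [11], which proves the claim. Since the strategy is winning, no branch has an unbounded falling thread. In $\mathcal G_{\rm fin}$, no branch has an unbounded rising thread either.

**Step 2: the $\alpha$-model.** A *selection* picks one level at each node so that the labelings are compatible. Their union is closed, by locality. We can *follow* a level from a node through its whole subtree, passing to the survivor at each merge. Its clock never decreases along the way.

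We claim that a selection with all clocks at least $\beta$ gives a $\beta$-model $\ell$, and argue by induction on $\beta$. Let $\gamma<\beta$, and let $f$ on $c$ satisfy $\neg f\notin\ell$. Take a node for $c$ without a pending task. It has a child $u$ that answers the request to support $f$ at the selected level, with new clock $\gamma$. Change the selection on the subtree of $u$ by following the new level. By induction this gives a $\gamma$-model $\ell'$, and $\ell'|c=\ell|c$.

Start from the rule instance named at $u$, and recursively pursue each positive IDB premise on one cell containing it. This gives a finitely branching tree of rule instances. It has no infinite branch, since the strategy permits no endless pursuit. So it is a derivation of $f$, and it avoids $\ell'$. This proves the claim.

Following the initial level from the root now gives an $\alpha$-model that omits $Q(\mathbf a)$.

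**Step 3: ranked literals are true.** Two total preorders that agree on their common elements extend to a total preorder on the union. Adding nodes in order of depth, we obtain a total preorder $\preceq$ on the set $T$ of all ranked literals that induces the ranking of each node.

A *walk* is a sequence of pairs $(u,g)$ with $g$ ranked at node $u$. Each step either keeps $g$ and moves to an adjacent node, or keeps $u$ and moves to some $g'\preceq g$. The step is *strict* if $g'\prec g$.

No walk has infinitely many strict steps. Such a walk would visit each node only finitely often, since a node has finitely many literals. Let $u_0$ be the highest node that it visits, and let $u_{n+1}$ be the child it enters after its last visit to $u_n$. The literals at these last visits form an unbounded falling thread, contrary to Step 1.

The nodes at which a given literal is ranked are connected, so walks can be concatenated. We can therefore define ordinals

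$$\rho(g)=\sup\{\rho(g')+1\mid\text{some walk from }g\text{ to }g'\text{ has a strict step}\}.$$

On each node, $\rho$ induces the ranking. Write $T_{<\beta}$ and $T_{\le\beta}$ for the literals with $\rho<\beta$ and $\rho\le\beta$. We show that $T_{\le\beta}\subseteq F(W^\beta)$ by induction on $\beta$, so that we may assume $T_{<\beta}\subseteq W^\beta$.

For a positive literal, the answer to its proof task gives a rule instance with all IDB premises in $T_{<\beta}$. For the negative literals, consider the labeling

$$L=\{g\mid\neg g\notin T_{\le\beta}\}\cup\{\neg g\mid g\notin T_{<\beta}\},$$

where $g$ ranges over the IDB facts of $J$. The defining condition of a ranking makes $L$ closed on each node. By locality, it is closed on $J$. A derivation avoiding $W^\beta$ has all its negated premises in $L$, so it derives a fact of $L$. If $\neg f\in T_{\le\beta}$, then $f\notin L$, so $f$ has no such derivation and $\neg f\in F(W^\beta)$.

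In particular, $Q(\mathbf a)$ is true in $J$, with stage at most $\rho(Q(\mathbf a))$.

**Step 4: finite stages.** Suppose that the strategy wins $\mathcal G_{\rm fin}$ and that $\alpha$ is finite. It remains to bound the number of strict steps in a walk.

The tree is now the unfolding of a finite graph, whose vertices are vertices of the parity game together with clocks. A falling or rising thread with sufficiently many strict steps repeats a pair of a vertex and a literal, with a strict step in between. Repeating that segment gives a branch with an unbounded thread, contrary to Step 1. So some finite $M$ bounds the strict steps of all falling and rising threads along downward paths.

Add a common greatest item $\top$ and a common least item $\bot$ to all rankings. The bound on threads becomes $M+2$, and every finite walk extends to one that starts at the root with $\top$ and ends there with $\bot$.

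For $g\succeq g'$ ranked at $u$, let $b(u,g,g')$ be the sum of two numbers: the greatest number of strict steps of a falling thread starting with $g$ at $u$, and the greatest number for a rising thread starting with $g'$ at $u$. Thus $b\le 2M+4$.

*Claim. A walk from $(u,g)$ to $(u,g')$ within the subtree of $u$ has at most $(N+2)^{b(u,g,g')+1}$ strict steps.*

We use induction on the length of the walk. Cut it into segments, each of which is a single step at $u$ or an excursion into the subtree of a child $u'$. An excursion enters $u'$ with some $h$ and leaves it with some $h'$, where $g\succeq h\succeq h'\succeq g'$. Threads starting at $u'$ with $h$ and $h'$ can be prefixed by $g$ and $g'$, respectively. Hence

$$b(u',h,h')\le b(u,g,g'),$$

and the inequality is strict unless $h$ is equivalent to $g$ and $h'$ to $g'$.

If some excursion satisfies both equivalences, it contains all strict steps of the walk, and the induction hypothesis gives the bound. Otherwise each segment has at most $(N+2)^{b(u,g,g')}$ strict steps. At most $N+1$ segments have any, because $u$ has at most $N+2$ ranked items. This proves the claim.

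So $\rho$ is bounded by a natural number, and $Q(\mathbf a)$ has finite stage. ∎

### A.5 Proof of Proposition 6.3

Fix $n\ge1$, and let $S_n,L,E,R$ be EDB relations. Take the rule $D_0(x)\leftarrow S_0(x)$ and, for $1\le i\le n$, the rules

$$
\begin{array}{ll}
S_{i-1}(y)\leftarrow R(x,y),S_i(x) & S_{i-1}(y)\leftarrow E(x,y),D_{i-1}(x)\\
B_i(x)\leftarrow L(x),D_{i-1}(x) & B_i(x)\leftarrow E(x,y),D_{i-1}(x),B_i(y)\\
N_i(x)\leftarrow R(x,y),\neg B_i(y) & D_i(x)\leftarrow S_i(x),\neg N_i(x).
\end{array}
$$

Let $\mathit{OK}_0$ hold everywhere. Let $\mathit{OK}_i(x)$ say that every $R$-successor of $x$ has an $E$-path to $L$ all of whose elements satisfy $\mathit{OK}_{i-1}$. These relations are definable in GN-Datalog.

By induction on $i$, the fact $D_i(x)$ is true iff $S_i(x)$ is true and $\mathit{OK}_i(x)$ holds. For the forward direction, a true fact $B_i(y)$ supplies the required path. For the converse, $S_{i-1}$ and $D_{i-1}$ propagate along each such path, and $B_i$ propagates back. So the query $D_n$ is definable in GN-Datalog.

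Let $T_0$ be a single element. Let $T_i$ have a root with $R$-edges to the first elements of disjoint $E$-paths of all finite lengths. The last element of each path is in $L$, and every element of each path is the root of a copy of $T_{i-1}$. Evaluate the program on $T_n$ with $S_n$ holding at the root, and count this fact as having stage $0$.

Suppose that $S_i$ has stage at least $\beta$ at the root of a copy of $T_i$. We claim that $D_i$ has stage at least $\beta+\omega^i$ there. This is clear for $i=0$. For $i>0$, induction shows that $D_{i-1}$ has stage at least $\beta+\omega^{i-1}\cdot m$ at the $m$-th element of each path. The literal $\neg N_i$ at the root has to wait for all paths, which proves the claim.

So $D_n$ has an answer of stage at least $\omega^n$. As $n$ was arbitrary, no ordinal below $\omega^\omega$ suffices. ∎
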